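\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=3pt}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Lottery Design for Blockchain Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a blockchain participation game with retraction, a lottery selects a committee and progress requires the work of $k$ members. On progress, every member is paid, whether or not she worked. Earlier analyses select users independently. If the expected committee size $\mu$ exceeds $k$ by a constant factor, it then takes a reward exponential in $k$ to make everybody work. We ask which joint distribution of the committee is best.

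We keep the payment rule and each user's selection probability, and we assume that a user sees only her own ticket and has no intrinsic value for progress. Working must remain an equilibrium whenever at most an $\eps$ fraction of the users is absent, with failure probability at most $\delta$. For work cost $\beta$, we prove that every lottery needs a reward of at least $\beta\eps\mu/\delta$. A lottery with a secret difficulty, drawn from an inverse-square law, attains this bound up to a relative error exponentially small in $k$. This holds when entry is free, selection probabilities are equal and at most $1/2$, $\mu\ge 2k$, $\delta\le\eps/2$ is fixed, and $(1-\eps)\mu$ exceeds $k$ by a constant factor. For committees of size $\Theta(k)$, correlation alone thus lowers the reward from exponential to linear. We extend the result to entry costs and unequal stakes, find the asymptotic optimum when the selection probabilities may also be chosen, and bound from both sides the cost of leaked tickets.
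\end{abstract}

\section{Introduction}

Many blockchain tasks are delegated to a random committee, and a task is complete once $k$ members have contributed. Primitives such as compact certificates \cite{compact} prove that the threshold was met without listing everyone who helped. A protocol that relies on them may have to pay all committee members alike, and a member can then collect her reward while leaving the work to others.

Chaidos, Kiayias and Markakis \cite{CKM} model this situation as a \emph{participation game with retraction}. In their game a selected user works only if she is sufficiently likely to be \emph{pivotal}, meaning that exactly $k-1$ other members work. A designer, however, wants to survive the absence of many users. She therefore makes the expected committee much larger than $k$, and \cite{CKM} suggests a size between $2k$ and $3k$. If everybody works, a member of such a committee is pivotal with exponentially small probability, so the reward has to be exponentially large. The game can also have much cheaper equilibria with free riders. But the reward fixes their number of contributors to within one \cite[Section 3.2]{CKM}, so they do not survive an unknown number of absences.

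These conclusions rest on the assumption that users are selected \emph{independently}. Fairness to stakeholders constrains only the probability with which each user is selected. The joint distribution is a further design parameter, and it is the subject of this paper.

\subsection{Contribution}

We leave the actions, the costs, the threshold and the payment rule of \cite{CKM} unchanged, and let the designer choose any distribution over committees. Each user learns only whether she was selected. We call a design \emph{stable} if working is an equilibrium among the users who are present, for every admissible set of absent users.

\begin{quote}
\emph{Q1: Can the choice of lottery remove the exponential cost of full participation?}
\smallskip

\emph{Q2: Which stable lottery needs the smallest reward for a given probability of progress?}
\end{quote}

Let $\beta$ be the cost of work and $\alpha$ the cost of entry. As in the equilibrium analysis of retraction in \cite{CKM}, users have no intrinsic value for progress. Suppose that each of $n$ users is selected with probability $q$, that up to $t$ users may be absent, and that the failure probability must be at most $\delta$. In Section~\ref{sec:model} we prove that every stable design has a reward of at least
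\begin{equation}\label{eq:L}
L=\max\Big\{\frac{\beta qt}{\delta},\ \ \frac{\alpha}{q}+\beta(1+h_t)\Big\},
\qquad\text{where}\quad h_t=(k-1)\sum_{j=n-t}^{n-1}\frac1j .
\end{equation}
In particular, no lottery combines a polynomial ratio $r/\beta$ of reward to cost with a negligible failure probability, if a constant fraction of the users may be absent.

Our main result, in Section~\ref{sec:given}, is that \eqref{eq:L} is essentially the exact answer. Let $\eta$ be the failure probability of the independent lottery with $t$ absentees. If $q\le1/2$, $qn\ge2k$ and $\eta<\delta\le t/(2n)$, then the reward $L/(1-\eta/\delta)^2$ suffices. Our lottery is usually an independent one, but occasionally it scales all selection probabilities by a secret factor $x$, weighted by $1/x^2$. With this weight, the chance that a user is pivotal in such an epoch is almost the same for every admissible set of absentees. The construction also handles unequal selection probabilities, with a further factor of at most $1+\delta$.

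In Section~\ref{sec:free} the designer also chooses the selection probabilities, and $\alpha=0$. If $k\to\infty$, $t/n\to\eps$ and $n-t\ge2k$, with $\eps,\delta\in(0,1)$ fixed, the least reward is
\[
(1+o(1))\,\beta k\Big(\ln\frac1{1-\eps}+\frac{\eps}{1-\eps}\cdot\frac{1-\delta}{\delta}\Big).
\]
We also solve exactly the case where users must be willing to work whenever progress is possible at all. Up to empty committees the optimal lottery is then unique, and it picks size $m\ge k$ with probability proportional to $1/(m(m-1))$.

Section~\ref{sec:leak} measures how much secrecy is needed. In the symmetric setting with free entry, each further ticket that a user sees multiplies the least reward by roughly $qn/k$. Section~\ref{sec:universal} treats universal payments. Table~\ref{tab:overview} gives an overview.

\begin{table}[tbp]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Lottery & Least reward & Reference\\ \hline
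Fixed committee size & no reward suffices & Proposition~\ref{prop:indep}\\ \hline
Independent selection & $\beta e^{\Omega(k)}$ & \cite{CKM}, Proposition~\ref{prop:indep}\\ \hline
Best lottery & $(1+e^{-\Omega(k)})\,\beta\eps\mu/\delta$ & Theorems~\ref{thm:main}, \ref{thm:asym}\\ \hline
Best lottery, each user sees $g$ tickets & polynomial iff $g=O(\log k)$ & Corollary~\ref{cor:leak}\\ \hline
\end{tabular}
\caption{The cost of stability for $\alpha=0$ and equal selection probabilities $q\le 1/2$. Here $\mu=qn$ and $\eps=t/n$. The quantities $\mu/k\ge2$, $\eps$ and $\delta\le\eps/2$ are fixed, with $(1-\eps)\mu/k>1$.}\label{tab:overview}
\end{center}
\end{table}

\subsection{Related work}

The closest work is \cite{CKM}, which characterizes the equilibria of the retraction game under independent and equal selection probabilities. Zhang \cite{Zhang} studies a variant in which the cost of work is sunk before selection, and finds the cheapest rewards that support full contribution. There the protocol can pay for verified contributions and selection is independent. Correlated selection is named as a direction for future modelling. Bahrani, Neuder and Weinberg \cite{BNW} trade payments against liveness when some provers are adversarial. In their model one delivery suffices and payments may depend on who delivered. Amoussou-Guenou et al.\ \cite{ABPT} study the role of pivotality within a given committee, and Ga\v{z}i, Kiayias and Russell \cite{GKR} redesign committee selection to improve the tradeoff between size and security. To our knowledge, the lottery has not previously been optimized against free riding.

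The idea that uncertainty can keep agents pivotal is well established. Threshold public goods \cite{PR} have been studied with an uncertain threshold by Nitzan and Romano \cite{NR} and by McBride \cite{McBride}. Gershkov and Szentes \cite{GS} motivate voters by concealing their position in a random order. Our threshold is fixed, so the uncertainty has to come from the committee, whose marginals are prescribed. Our first lower bound is a telescoping argument in the spirit of moral hazard in teams \cite{Holmstrom}, and stability is a version of the fault-tolerant equilibrium of Eliaz \cite{Eliaz}.

The weights $1/(m(m-1))$ are those of Luby's ideal soliton distribution \cite{Luby}, introduced for erasure codes. The identity that makes them useful here is a relative of Haldane's unbiased estimator for inverse sampling \cite{Haldane}.

\section{A model for participation games with designed lotteries}\label{sec:model}

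Let $N=\{1,\dots,n\}$ be the set of users. An epoch is described by the following parameters.
\begin{itemize}
\item The \emph{lottery} $D$ is a distribution over subsets $S\subseteq N$. We call $S$ the committee and its members eligible. We write $q_i=\Pr[i\in S]$, assumed positive, $q(T)=\sum_{i\in T}q_i$, and $\mu=q(N)=\E|S|$.
\item The threshold is $k$, with $2\le k<n$. Progress is made if at least $k$ eligible users contribute.
\item Participating costs $\alpha\ge0$. An eligible user who contributes pays a further cost $\beta>0$.
\item If progress is made, each eligible participant receives $r>0$, whether or not she contributed.
\end{itemize}
A user can abstain, participate and contribute when eligible, or participate and retract when eligible. The distribution $D$ is public, but a user observes only her own \emph{ticket}, that is, whether she belongs to $S$. We write $I_p$ for the lottery that selects each $i$ independently with probability $p_i$. For equal probabilities, $I_q$ gives the game of \cite[Section 3]{CKM} with intrinsic value $v=0$.

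\subsection{Equilibrium constraints}

For a set $C$ of contributors and a user $i\in C$, let
\[
P(C)=\Pr[|S\cap C|\ge k],\quad
\sigma_i(C)=\Pr[|S\cap C|\ge k\mid i\in S],\quad
\pi_i(C)=\Pr[|S\cap C|=k\mid i\in S].
\]
Thus $\pi_i(C)$ is the probability that $i$ is pivotal when eligible, and
\begin{equation}\label{eq:marginal}
P(C)-P(C\setminus\{i\})=q_i\,\pi_i(C).
\end{equation}
User $i$ earns $q_i(r\sigma_i(C)-\beta)-\alpha$ by contributing, $q_ir(\sigma_i(C)-\pi_i(C))-\alpha$ by retracting, and $0$ by abstaining. Contributing is therefore a best response if and only if
\begin{align}
r\,\pi_i(C)&\ge\beta, \label{eq:IC}\\
r\,\sigma_i(C)&\ge\beta+\alpha/q_i. \label{eq:PC}
\end{align}
When $\alpha=0$, \eqref{eq:IC} implies \eqref{eq:PC}.

\begin{definition}
Let $\cB$ be a non-empty family of subsets of $N$, closed under taking subsets. Its members are the possible sets of absent users.
\begin{itemize}
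\item The design $(D,r)$ is \emph{$\cB$-stable} if \eqref{eq:IC} and \eqref{eq:PC} hold for $C=N\setminus B$, for all $B\in\cB$ and $i\in C$.
\item The \emph{failure probability} of $D$ is $\max_{B\in\cB}\,(1-P(N\setminus B))$.
\end{itemize}
If $\cB$ consists of all sets of size at most $t$, where $1\le t\le n-k$, we say \emph{$t$-stable}.
\end{definition}

In a stable design, contributing is optimal under every belief about $B\in\cB$ that is independent of the draw. Users need not know who is absent, or how many are.

We use the Chernoff bound in the following form. If $X$ is a sum of independent Bernoulli variables with mean $m\ge k$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\le k]\le \exp\big(-(m-k)^2/(2m)\big).
\end{equation}
The next statement quantifies the all-in condition of \cite{CKM}. It uses only the case $B=\emptyset$.

\begin{proposition}\label{prop:indep}
Every stable design has $\Pr[|S|=k]\ge\beta\mu/(rk)$. Hence a committee of fixed size greater than $k$ is never stable, and an independent lottery with $\mu\ge k$ needs $r\ge\beta\exp((\mu-k)^2/(2\mu))$.
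\end{proposition}
\begin{proof}
By \eqref{eq:IC}, $k\Pr[|S|=k]=\sum_iq_i\pi_i(N)\ge\beta\mu/r$. For the last claim apply \eqref{eq:chernoff}.
\end{proof}

\subsection{Lower bounds for all lotteries}

There are two obstacles to a small reward. The first is that pivotal users are missed when they are absent.

\begin{theorem}\label{thm:lower1}
If $(D,r)$ is $\cB$-stable, then $1-P(N\setminus B)\ge\beta q(B)/r$ for every $B\in\cB$.
\end{theorem}
\begin{proof}
Remove the members of $B$ from $N$ one at a time. At each step the set already removed belongs to $\cB$. By \eqref{eq:marginal} and \eqref{eq:IC}, removing $i$ lowers $P$ by at least $\beta q_i/r$. Finally, $P(N)\le1$.
\end{proof}

Taking for $B$ the $t$ users with the largest $q_i$, we see that a $t$-stable design with failure probability at most $\delta$ satisfies
\begin{equation}\label{eq:first}
r\ge\frac{\beta\mu t}{n\delta}.
\end{equation}
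The second obstacle is that these failures also reduce the income of the users who remain.

\begin{theorem}\label{thm:lower2}
If $(D,r)$ is $t$-stable, then $r\ge\alpha/q_i+\beta(1+h_t)$ for every user $i$.
\end{theorem}
\begin{proof}
Let $\bar\sigma_i(\lambda)$ and $\bar\pi_i(\lambda)$ be the averages of $\sigma_i(C)$ and $\pi_i(C)$ over the sets $C\ni i$ of size $\lambda$. Condition on $i\in S$, choose such a set $C$ uniformly, and delete a uniformly random member of $C\setminus\{i\}$. Progress is lost exactly when $|S\cap C|=k$ and the deleted user is one of the other $k-1$ eligible contributors. Therefore, for $2\le\lambda\le n$,
\begin{equation}\label{eq:harmonic}
\bar\sigma_i(\lambda)-\bar\sigma_i(\lambda-1)=\frac{k-1}{\lambda-1}\,\bar\pi_i(\lambda).
\end{equation}
Summing over $n-t<\lambda\le n$ and using \eqref{eq:IC} gives
\begin{equation}\label{eq:rent}
1\ge\bar\sigma_i(n)\ge\bar\sigma_i(n-t)+\beta h_t/r.
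\end{equation}
By \eqref{eq:PC}, $r\bar\sigma_i(n-t)\ge\beta+\alpha/q_i$, and the claim follows.
\end{proof}

\section{Lotteries with prescribed selection probabilities}\label{sec:given}

To match Theorem~\ref{thm:lower1}, constraint \eqref{eq:IC} must be nearly tight for all sets of absentees at once. We now construct a lottery with this property.

\subsection{The inverse-square lottery}

Fix $p\in(0,1]^n$. For $T\subseteq N$ and $x\in[0,1]$, let $X_T(x)$ be the number of users of $T$ selected by $I_{xp}$, and let $X_T=X_T(1)$.

\begin{definition}
The \emph{inverse-square measure} $\omega_p$ gives mass zero to committees of size less than $k$, and
\[
\omega_p(S)=(k-1)\int_0^1 I_{xp}(S)\,\frac{dx}{x^2}\qquad\text{for }|S|\ge k.
\]
For $C\subseteq N$ and $i\in C$, let $W(C)=\omega_p(|S\cap C|\ge k)$ and $w_i(C)=\omega_p(i\in S,\ |S\cap C|\ge k)/p_i$.
\end{definition}

The integral is finite because $I_{xp}(S)\le x^k$ and $k\ge2$. The measure has total mass $W(N)$, and the committees containing $i$ have mass $p_iw_i(N)$.

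Now let the prescribed probabilities satisfy $q_i\le1/2$ and $\mu\ge2k$, and take $p=q$. For $0<b\le1/(2\mu)$ define
\begin{equation}\label{eq:Db}
D_b=b\,\omega_q+\big(1-bW(N)\big)\,I_{q'},\qquad\text{where}\quad q_i'=q_i\,\frac{1-b\,w_i(N)}{1-b\,W(N)}.
\end{equation}
The first term supplies the incentives, and the second restores the selection probabilities. Let $\eta(B)=\Pr[X_{N\setminus B}<k]$ be the probability that $I_q$ fails when $B$ is absent.

\begin{lemma}\label{lem:Db}
$D_b$ is a lottery with selection probabilities $q_i$. For every $B\subseteq N$, with $C=N\setminus B$, and every $i\in C$, it satisfies:
\begin{itemize}
\item[(a)] $\pi_i(C)\ge b\,(1-\eta(B))$;
\item[(b)] $1-P(C)\le b\,q(B)+\eta(B)$;
\item[(c)] $1-\sigma_i(C)\le b\,q(B)+\eta(B)$, and if all $q_j$ are equal, also $1-\sigma_i(C)\le b\,h_{|B|}+\eta(B)$.
\end{itemize}
\end{lemma}

The proof is in Section~\ref{sec:support}. By (b), the added risk of failure is at most proportional to the stake that is actually absent. When nobody is absent, $D_b$ fails no more often than $I_q$.

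\subsection{The least reward in the symmetric case}

Let $R$ be the infimum of the rewards $r$ for which some lottery with the prescribed selection probabilities is stable and has failure probability at most $\delta$.

\begin{theorem}\label{thm:main}
Let $q_i=q\le1/2$ for all $i$, let $qn\ge2k$, and consider $t$-stability. Let $\eta=\Pr[\Bin(n-t,q)<k]$ and suppose that $\eta<\delta\le t/(2n)$. Then, with $L$ as in \eqref{eq:L},
\[
L\ \le\ R\ \le\ \frac{L}{(1-\eta/\delta)^2}.
\]
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:first} together with Theorem~\ref{thm:lower2}. For the upper bound let $r=L/(1-\eta/\delta)^2$ and $b=\beta/(r(1-\eta))$. Since $L\ge\beta qt/\delta$ and $1-\eta\ge1-\eta/\delta$,
\[
b\,qt\le\frac{\delta(1-\eta/\delta)^2}{1-\eta}\le\delta-\eta .
\]
In particular $b\mu\le\delta n/t\le1/2$, so $D_b$ is defined. If $|B|\le t$, then $\eta(B)\le\eta$. Hence Lemma~\ref{lem:Db}(a) gives \eqref{eq:IC}, and (b) bounds the failure probability by $\delta$. By (c),
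\[
r\sigma_i(C)\ge r(1-\eta)-rb\,h_t=\frac{r(1-\eta)^2-\beta h_t}{1-\eta}\ge L-\beta h_t\ge\beta+\frac{\alpha}{q},
\]
which is \eqref{eq:PC}.
\end{proof}

If $q(n-t)$ exceeds $k$ by a constant factor, then $\eta=e^{-\Omega(k)}$ by \eqref{eq:chernoff}. For fixed $\delta$ the two bounds then agree up to a factor $1+e^{-\Omega(k)}$.

\begin{example}
Let $k=128$, $n=3000$, $\mu=384$, $t=1000$ and $\delta=0.01$, and suppose that $\alpha/q\le12000\beta$. By Proposition~\ref{prop:indep}, the independent lottery needs $r\ge e^{256/3}\beta>10^{37}\beta$. Here $h_t\le64$ and $\eta\le e^{-32}$. Theorem~\ref{thm:main} therefore gives $R=12800\beta$, up to a relative error below $10^{-11}$.
\end{example}

\subsection{The least reward for unequal selection probabilities}

With unequal stakes it is natural to bound the absent stake instead of the number of absent users. The next theorem allows any family $\cB$.

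\begin{theorem}\label{thm:asym}
Let $q_i\le1/2$ for all $i$ and $\mu\ge2k$. Let $Q=\max_{B\in\cB}q(B)$ and $\eta=\max_{B\in\cB}\eta(B)$, and suppose that $\eta<\delta\le Q/(2\mu)$. With $L'=\max\{\beta Q/\delta,\ \beta+\alpha/\min_iq_i\}$,
\[
L'\ \le\ R\ \le\ \frac{(1+\delta)\,L'}{(1-\eta/\delta)^2}.
\]
If $\alpha=0$, then $\beta Q/\delta\le R\le(\beta Q/\delta)/(1-\eta/\delta)^2$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower1} and from \eqref{eq:PC} with $C=N$. For the upper bound, repeat the previous proof with $Q$ in place of both $qt$ and $h_t$, and with
\[
U=\max\{\beta Q/\delta,\ \alpha/\min_iq_i+\beta(1+Q)\}
\]
in place of $L$. Again $b\mu\le\delta\mu/Q\le1/2$. Since $\beta Q\le\delta L'$, we have $U\le(1+\delta)L'$. If $\alpha=0$, then \eqref{eq:PC} follows from \eqref{eq:IC}, so we may take $U=\beta Q/\delta$.
\end{proof}

\subsection{Supporting lemmas for Theorems \ref{thm:main} and \ref{thm:asym}}\label{sec:support}

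The first two lemmas hold for every $p\in(0,1]^n$.

\begin{lemma}\label{lem:integral}
For $T\subseteq N$, $m\ge1$ and $x\in(0,1)$,
\begin{equation}\label{eq:derivative}
\frac{d}{dx}\Pr[X_T(x)\ge m]=\sum_{j\in T}p_j\Pr[X_{T\setminus\{j\}}(x)=m-1]=\frac mx\Pr[X_T(x)=m].
\end{equation}
Consequently $\int_0^1\Pr[X_T(x)=m]\,\frac{dx}{x}=\frac1m\Pr[X_T\ge m]$.
\end{lemma}
\begin{proof}
The tail probability is multilinear in the numbers $xp_j$, and its partial derivative in the $j$-th of them is $\Pr[X_{T\setminus\{j\}}(x)=m-1]$. This gives the first equality. Multiplied by $x$, the $j$-th term of the sum is the probability that $j$ is selected and $X_T(x)=m$. These probabilities add up to $m\Pr[X_T(x)=m]$. For the last claim, integrate and use $X_T(0)=0$.
\end{proof}

\begin{lemma}\label{lem:omega}
Let $C=N\setminus B$ and $i\in C$. Then:
\begin{itemize}
\item[(i)] $\omega_p(i\in S,\ |S\cap C|=k)=p_i\Pr[X_{C\setminus\{i\}}\ge k-1]$;
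\item[(ii)] $W(C)=\E(X_C-k+1)^+$, and hence $W(N)-W(C)\le p(B)$;
\item[(iii)] $w_i(N)-w_i(C)\le p(B)$, and if all $p_j$ are equal, also $w_i(N)-w_i(C)\le h_{|B|}$;
\item[(iv)] $w_i(C)\le1+W(C)$ and $w_i(N)\le1+p(N)/e$.
\end{itemize}
\end{lemma}

Part (i) explains the choice of $1/x^2$. It turns the point probability of being pivotal into a tail probability, which is close to one whenever $I_p$ is likely to make progress. The same tail probability governs the incentives in the basic game of \cite{CKM}, where contributions are recorded.

\begin{proof}
For $m\ge k-1$, the event $|S\cap C|=m+1$ implies $|S|\ge k$. By Lemma~\ref{lem:integral},
\[
\omega_p(i\in S,\ |S\cap C|=m+1)=(k-1)\int_0^1xp_i\Pr[X_{C\setminus\{i\}}(x)=m]\,\frac{dx}{x^2}
=p_i\,\frac{k-1}{m}\Pr[X_{C\setminus\{i\}}\ge m].
\]
The case $m=k-1$ is (i). Summing over $m$ gives
\begin{equation}\label{eq:w}
w_i(C)=\sum_{m\ge k-1}\frac{k-1}{m}\Pr[X_{C\setminus\{i\}}\ge m].
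\end{equation}

For (ii), both sides of the identity vanish on the empty set. When $i$ is added to $C\setminus\{i\}$, both increase by $p_i\Pr[X_{C\setminus\{i\}}\ge k-1]$, the left side by (i). The inequality follows from $X_N=X_C+X_B$.

For (iii), the coefficients in \eqref{eq:w} are at most one, so the difference is at most $\E X_{N\setminus\{i\}}-\E X_{C\setminus\{i\}}=p(B)$. If all $p_j$ equal $p$, we use instead
\[
\Pr[\Bin(j,p)\ge m]-\Pr[\Bin(j-1,p)\ge m]=\frac mj\Pr[\Bin(j,p)=m].
\]
Together with \eqref{eq:w}, this gives
\[
w_i(N)-w_i(C)=\sum_{j=n-|B|}^{n-1}\frac{k-1}{j}\Pr[\Bin(j,p)\ge k-1]\le h_{|B|}.
\]

For (iv), the first term of \eqref{eq:w} is at most one, so $w_i(C)\le1+\E\sum_{m=k}^{X_C}\frac{k-1}{m}$. For $z\ge k$, the sum $\sum_{m=k}^z\frac{k-1}{m}$ is at most $z-k+1$. It is also at most $(k-1)\ln\frac{z}{k-1}\le z/e$. These two bounds give the two claims.
\end{proof}

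\begin{proof}[{\bf Proof of Lemma \ref{lem:Db}}]
Since $\mu\ge2k$, parts (iv) and (ii) of Lemma~\ref{lem:omega} give
\[
w_i(N)\le1+\mu/e\le\mu-k+1\le W(N)\le\mu .
\]
As $b\mu\le1/2$ and $q_i\le1/2$, it follows that
\begin{equation}\label{eq:qprime}
q_i\le q_i'\le\frac{q_i}{1-bW(N)}\le1 .
\end{equation}
So $D_b$ is a probability distribution. It selects $i$ with probability $bq_iw_i(N)+q_i(1-bw_i(N))=q_i$.

Note that $X_C\ge k$ implies $X_{C\setminus\{i\}}\ge k-1$, so the latter event has probability at least $1-\eta(B)$. Part (a) now follows from Lemma~\ref{lem:omega}(i), using only the first term of \eqref{eq:Db}.

For (b), the first term of \eqref{eq:Db} contributes $b(W(N)-W(C))\le bq(B)$ to the probability of failure. The second contributes at most $\eta(B)$, because $q'\ge q$.

For (c), consider the event that $i\in S$ and $|S\cap C|<k$. The first term gives it mass $bq_i(w_i(N)-w_i(C))$. The second gives it mass at most $(1-bW(N))\,q_i'\,\eta(B)\le q_i\eta(B)$. Divide by $q_i$ and apply Lemma~\ref{lem:omega}(iii).
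\end{proof}

\section{Lotteries with adjustable selection probabilities}\label{sec:free}

In this section $\alpha=0$, and the designer optimizes over all lotteries. A smaller expected committee weakens the bound \eqref{eq:first}, but leaves less room for absences.

\subsection{A constant fraction of absent users}

\begin{theorem}\label{thm:free}
Let $\alpha=0$ and $\delta\in(0,1)$. Every $t$-stable design with failure probability at most $\delta$ has
\begin{equation}\label{eq:free}
r\ge\beta\Big(h_t+\frac{kt}{n-t}\cdot\frac{1-\delta}{\delta}\Big).
\end{equation}
If $\delta$ is fixed, $k\to\infty$, $t/n\to\eps\in(0,1)$ and $n-t\ge2k$, then a lottery with equal selection probabilities attains \eqref{eq:free} up to a factor $1+o(1)$. The least reward is then
\[
(1+o(1))\,\beta k\Big(\ln\frac1{1-\eps}+\frac{\eps}{1-\eps}\cdot\frac{1-\delta}{\delta}\Big).
\]
\end{theorem}
\begin{proof}
For each $C$ of size $n-t$ we have
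\[
\sum_{i\in C}q_i\sigma_i(C)=\E\big[|S\cap C|\,\mathbf 1_{|S\cap C|\ge k}\big]\ge k(1-\delta).
\]
Averaging over $C$ gives $\sum_iq_i\bar\sigma_i(n-t)\ge nk(1-\delta)/(n-t)$. Multiply \eqref{eq:rent} by $rq_i/\mu$ and sum over $i$ to obtain
\[
r\ge\beta h_t+\frac r\mu\cdot\frac{nk(1-\delta)}{n-t}.
\]
Now \eqref{eq:first} yields \eqref{eq:free}.

For the construction, give every user the base probability $p=(k+k^{2/3})/(n-t)\le1$. Then $pt=\Theta(k)$, and $\eta=\Pr[\Bin(n-t,p)<k]\to0$ by \eqref{eq:chernoff}. Let
\[
b=\frac{\delta-\eta}{pt},\qquad D=b\,\omega_p+(1-bW(N))\,I_p .
\]
If $|C|=n-t$, then $W(C)\le\E|X_C-k+1|\le k^{2/3}+1+\sqrt{2k}=o(k)$. Lemma~\ref{lem:omega} therefore gives
\[
pt\le pn-k+1\le W(N)\le pt+o(k),\qquad w_i(N)\le h_t+o(k).
\]
In particular $bW(N)\to\delta<1$, so $D$ is a lottery for large $k$. By Lemma~\ref{lem:omega}(ii), its failure probability is at most $bpt+\eta=\delta$.

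The selection probability under $D$ is $q=p\,(bw_i(N)+1-bW(N))$. By Lemma~\ref{lem:omega}(i), $\pi_i(C)\ge bp(1-\eta)/q$ whenever $|C|\ge n-t$. Hence $D$ is $t$-stable with
\[
r=\frac{\beta}{1-\eta}\Big(w_i(N)+\frac{1-bW(N)}{b}\Big)\le(1+o(1))\,\beta\Big(h_t+\frac{kt}{n-t}\cdot\frac{1-\delta}{\delta}\Big).
\]
Finally, $h_t/k\to\ln\frac1{1-\eps}$.
\end{proof}

The same freedom does not rescue independent lotteries. Remove the $t$ users with the largest $q_i$. By Chebyshev's inequality, progress with probability $1-\delta$ requires $(1-t/n)\mu\ge(1-o(1))k$. Proposition~\ref{prop:indep} then gives $r\ge\beta e^{\Omega(k)}$.

\subsection{Any number of absent users}

The case $t=n-k$ asks that a user be willing to work whenever at least $k-1$ others have chosen to contribute. We solve it exactly, with no constraint on the failure probability. The \emph{soliton lottery} draws a size $m\in\{k,\dots,n\}$ with probability
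\[
\frac{n(k-1)}{n-k+1}\cdot\frac1{m(m-1)},
\]
and then a uniformly random committee of that size.

\begin{theorem}[Characterization]\label{thm:soliton}
Let $\alpha=0$. The least reward of an $(n-k)$-stable design is
\[
r^*=\beta(k-1)\sum_{j=k-1}^{n-1}\frac1j .
\]
The lotteries that attain it are exactly the soliton lottery and its mixtures with the empty committee. The soliton lottery has $P(C)=(|C|-k+1)^+/(n-k+1)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower2} gives $r\ge\beta(1+h_{n-k})=r^*$. Now take $p=(1,\dots,1)$. For $m\ge k$, the Beta integral gives
\[
\omega_p(|S|=m)=(k-1)\binom nm\int_0^1x^{m-2}(1-x)^{n-m}\,dx=\frac{n(k-1)}{m(m-1)}.
\]
So the soliton lottery is $\omega_p/(n-k+1)$, and Lemma~\ref{lem:omega}(ii) gives the formula for $P$. By Lemma~\ref{lem:omega}(i) and \eqref{eq:w}, $\pi_i(C)=1/w_i(N)=\beta/r^*$ whenever $|C|\ge k$. Thus the reward $r^*$ suffices. Mixing with the empty committee does not change $\pi_i$.

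Conversely, suppose that $(D,r^*)$ is $(n-k)$-stable. Since $\bar\sigma_i(k-1)=0$, \eqref{eq:harmonic} and \eqref{eq:IC} give
\[
1\ge\sigma_i(N)=\sum_{\lambda=k}^n\frac{k-1}{\lambda-1}\,\bar\pi_i(\lambda)\ge1 .
\]
Equality has two consequences. First, $\sigma_i(N)=1$ for all $i$, so no committee has a size between $1$ and $k-1$. Second, $\pi_i(C)=\beta/r^*$ whenever $i\in C$ and $|C|\ge k$. For $|C|=k$, \eqref{eq:marginal} now gives $P(C)=q_i\beta/r^*$ for each $i\in C$, so all $q_i$ are equal. By \eqref{eq:marginal} again, $P(C)=c\,(|C|-k+1)^+=c\,W(C)$ for a constant $c>0$.

It remains to check that $P$ determines the measure on committees of size at least $k$. By inclusion--exclusion,
\[
P(C)=\sum_{T\subseteq C,\ |T|\ge k}(-1)^{|T|-k}\binom{|T|-1}{k-1}\Pr[T\subseteq S].
\]
Induction upwards on $|T|$ determines $\Pr[T\subseteq S]$ for all $|T|\ge k$. Induction downwards then determines $\Pr[S=T]$. Hence $D=c\,\omega_p$ on non-empty committees.
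\end{proof}

\begin{remark}
Use the soliton lottery with any $r>r^*$ and a sufficiently small $\alpha>0$. A user then strictly prefers to contribute if at least $k-1$ others do, and strictly prefers to abstain otherwise. So the only pure equilibria are all-in and all-out. This is the structure that \cite{CKM} obtain when contributions are recorded.
\end{remark}

\section{A richer model: Users who see other tickets}\label{sec:leak}

A user who learns that many others are eligible will infer that the committee is large, and may retract. We now measure this effect, again with $\alpha=0$.

\begin{definition}
A design is \emph{$(t,g)$-stable} if
\[
r\Pr\big[|S\cap C|=k\ \big|\ S\cap G=A\big]\ge\beta
\]
whenever $|C|\ge n-t$, $|G|\le g$, $A\subseteq G$, $A\cap C\neq\emptyset$, and the conditioning event has positive probability.
\end{definition}

In words, an eligible contributor still wants to work after seeing any $g$ tickets, her own included. The case $g=1$ is $t$-stability. Let $R_g$ be defined like $R$, for this stronger requirement.

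\begin{theorem}\label{thm:leak}
Let $\alpha=0$, $q_i=q\le1/2$ for all $i$, $\mu\ge2k$ and $\eps=t/n$. For $1\le g\le k$,
\[
R_g\ \ge\ \frac{\beta\mu}{\delta}\cdot\frac{1-(1-\eps)^g}{g}\cdot\Big(\frac\mu k\Big)^{g-1}.
\]
If moreover $g\le k-2$ and $\eta_g<\delta\le\eps/2$, where $\eta_g=\Pr[\Bin(n-t-g,q)<k]$, then
\[
R_g\ \le\ \frac{\beta\eps\mu}{\delta-\eta_g}\cdot\frac{1}{(1-\eta_g)^g(1-\delta/\eps)^g}\cdot\Big(\frac{\mu}{k-g-1}\Big)^{g-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:leak}. The upper bound again uses a lottery of the form \eqref{eq:Db}.

\begin{corollary}\label{cor:leak}
In the setting of Theorem~\ref{thm:leak}, fix $\mu/k$, $\eps$ and $\delta\le\eps/2$, with $(1-\eps)\mu/k>1$. As $k\to\infty$, the ratio $R_g/\beta$ is polynomially bounded in $k$ if and only if $g=O(\log k)$.
\end{corollary}
\begin{proof}
If $g=O(\log k)$, then $\eta_g\to0$ by \eqref{eq:chernoff}, and the upper bound is $\beta k\,e^{O(g)}$. For $g\le k$, the lower bound is at least $\beta2^{g-1}/g$. Also $R_g$ is non-decreasing in $g$.
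\end{proof}

\section{Lotteries for games with universal payments}\label{sec:universal}

Under the universal payments of \cite[Section 4]{CKM}, every participant receives $r$ on progress, whether or not she is eligible. Contributing then yields $rP(C)-\alpha-\beta q_i$, and retracting yields $rP(C\setminus\{i\})-\alpha$. By \eqref{eq:marginal}, constraint \eqref{eq:IC} is unchanged. Constraint \eqref{eq:PC} becomes $rP(C)\ge\alpha+\beta q_i$.

\begin{corollary}
With universal payments, Theorem~\ref{thm:main} holds under the same assumptions, with $L$ replaced by $L^u=\max\{\beta qt/\delta,\ \alpha+\beta q(t+1)\}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower1} uses only \eqref{eq:IC}. It gives $r\ge\beta qt/\delta$, and also $r-\beta qt\ge rP(C)\ge\alpha+\beta q$ for $|C|=n-t$. For the upper bound choose $r$ and $b$ as in Theorem~\ref{thm:main}, with $L^u$ in place of $L$. Only the new constraint needs checking. By Lemma~\ref{lem:Db}(b),
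\[
rP(C)\ge\frac{r(1-\eta)^2-\beta qt}{1-\eta}\ge L^u-\beta qt\ge\alpha+\beta q.\qedhere
\]
\end{proof}

\section{Conclusions and future research}

The exponential cost of full participation in the retraction game comes from the concentration of the committee size. A secret, correlated lottery with the same selection probabilities removes it. What remains for every lottery is a tradeoff: the reward times the failure probability is at least the expected work cost of the absent users. We close with three open directions.

\begin{enumerate}
\item We treat the lottery as an ideal mechanism that hands out private tickets, and we do not give a protocol for it. A public difficulty parameter would defeat the construction. Techniques for secret leader election \cite{SSLE} may lead to an efficient implementation.
\item The bounds of Theorem~\ref{thm:leak} do not determine the exact optimum. They also concern individual deviations only. A stake pool shares rewards as well as information, which calls for a separate analysis.
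\item All-out remains an equilibrium under every lottery, since $k\ge2$. It would be useful to know which lotteries lead users away from it under natural dynamics.
\end{enumerate}

\appendix

\section{Missing proofs from Section \ref{sec:leak}}\label{app:leak}

\subsection{Proof of the lower bound in Theorem \ref{thm:leak}}

Write $(y)_g=y(y-1)\cdots(y-g+1)$. Fix a $(t,g)$-stable design with failure probability at most $\delta$. Let $\bar P(\lambda)$ and $u(\lambda)$ be the averages of $P(C)$ and $\Pr[|S\cap C|=k]$ over the sets $C$ of size $\lambda$. Deleting a random member of $C$ shows that
\begin{equation}\label{eq:delete}
\bar P(\lambda)-\bar P(\lambda-1)=\frac k\lambda\,u(\lambda).
\end{equation}

Let $|C|=\lambda>n-t$, and let $A\subseteq C$ have size $g$. Stability with $G=A$ gives
\[
\Pr[A\subseteq S,\ |S\cap C|=k]\ge\frac\beta r\Pr[A\subseteq S].
\]
Averaging over all such pairs $(A,C)$, we obtain
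\[
\frac{(k)_g}{(\lambda)_g}\,u(\lambda)\ge\frac\beta r\cdot\frac{\E(|S|)_g}{(n)_g}\ge\frac\beta r\cdot\frac{(\mu)_g}{(n)_g}.
\]
The last step is Jensen's inequality, applied to the convex function that equals $(y)_g$ for $y\ge g-1$ and zero otherwise.

Since $\mu\ge k$, we have $(\mu)_g/(k)_g\ge(\mu/k)^g$. Also $(\lambda)_g/\lambda=((\lambda)_g-(\lambda-1)_g)/g$. Summing \eqref{eq:delete} over $n-t<\lambda\le n$ therefore gives
\[
\delta\ge\bar P(n)-\bar P(n-t)\ge\frac{\beta k}{rg}\Big(\frac\mu k\Big)^g\Big(1-\frac{(n-t)_g}{(n)_g}\Big).
\]
The bound follows from $(n-t)_g/(n)_g\le(1-\eps)^g$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:leak}}

Let $b=(\delta-\eta_g)/(\eps\mu)$, $\theta=\delta/\eps$ and $\rho=(k-g-1)/\mu$. Then $b\mu\le\theta\le1/2$ and $0<\rho\le1/2\le1-q$. By Lemma~\ref{lem:Db}(b), the lottery $D_b$ has failure probability at most $\delta$.

Fix $C$, $G$ and $A$ as in the definition of $(t,g)$-stability. Let $a=|A|$, $T=C\setminus G$ and $m=k-|A\cap C|$, so that $2\le k-g\le m\le k-1$. Given $S\cap G=A$, the event $|S\cap C|=k$ is the event $|S\cap T|=m$.

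Put $\varphi(x)=\frac mx\Pr[X_T(x)=m]$. Lemma~\ref{lem:integral} gives
\[
\int_0^1\varphi(x)\,dx=\Pr[X_T\ge m]\ge1-\eta_g .
\]
By the second equality in \eqref{eq:derivative}, and Lemma~\ref{lem:integral} for $m-1$,
\[
\int_0^1\frac{\varphi(x)}{x}\,dx=\sum_{j\in T}q\int_0^1\Pr[X_{T\setminus\{j\}}(x)=m-1]\,\frac{dx}{x}\le\frac{\mu}{m-1}\le\frac1\rho .
\]
H\"older's inequality gives $(\int\varphi)^a\le(\int x^{a-1}\varphi)\,(\int\varphi/x)^{a-1}$. Hence $\int_0^1x^{a-1}\varphi(x)\,dx\ge(1-\eta_g)^a\rho^{a-1}$. Using only the first term of \eqref{eq:Db}, we get
\begin{align*}
\Pr[S\cap G=A,\ |S\cap C|=k]
&\ge b(k-1)\int_0^1(xq)^a(1-xq)^{|G|-a}\Pr[X_T(x)=m]\,\frac{dx}{x^2}\\
&\ge b\,q^a\rho^{|G|-a}\int_0^1x^{a-1}\varphi(x)\,dx\\
&\ge b\,q^a(1-\eta_g)^g\rho^{g-1}.
\end{align*}

Next we show that $\Pr[A\subseteq S]\le q^a(1-\theta)^{-g}$. This is clear for $a=1$. For $a\ge2$, the first term of \eqref{eq:Db} contributes at most $b(k-1)q^a\int_0^1x^{a-2}dx\le\theta q^a$. By \eqref{eq:qprime} and $bW(N)\le\theta$, the second contributes at most $q^a(1-\theta)^{1-a}$. The claim follows since $\theta+(1-\theta)^{1-a}\le(1-\theta)^{-a}$.

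As $\Pr[S\cap G=A]\le\Pr[A\subseteq S]$, dividing the two estimates gives
\[
\Pr\big[|S\cap C|=k\ \big|\ S\cap G=A\big]\ge b\,(1-\eta_g)^g(1-\theta)^g\rho^{g-1}.
\]
The reward in the statement is $\beta$ divided by the right-hand side, so $D_b$ is $(t,g)$-stable with that reward. \qed

\end{document}
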